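\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\it Proof}: }
\newcommand{\step}[1]{\smallskip\noindent\textbf{Step #1. }}
\title{Minimax Impulse Control Problems with\\ Dense Singularities on an Open Set of Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study finite horizon minimax impulse control problems in which the minimizer has impulses with a fixed cost and also selects one of finitely many modes of the dynamics. In every dimension $m\geq12$ we find a nonempty set of smooth data, open in the $C^2$ topology, for which the value function is nowhere $C^1$ on a fixed open set. At each time, its singular set there has infinite $(m-1)$-dimensional measure in every ball. Thus the value function of such a game is not piecewise smooth for generic data, and need not be so for real analytic data.
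\end{abstract}

\noindent{\bf Keywords}: Impulse control; Differential games; Quasi-variational inequality; Viscosity solution; Singular surfaces

\section{Introduction}

This paper concerns the singularities of the value function in minimax impulse control with finite horizon.

In such a problem one player steers a system in order to maximize a pay-off, and his opponent may pay to make the state jump. An example is worst-case option hedging with transaction costs \cite{Be,BET}. For impulse control with one player we refer to \cite{Ba,BL}. Games with impulses were studied by Yong \cite{Y}, and games in which the impulse player also has a continuous control by Shaiju and Dharmatti \cite{SD}.

The value functions of these problems are rarely smooth. Viscosity solutions \cite{BC,CIL} characterize them without describing their singularities. To solve a game explicitly one follows Isaacs \cite{I}: one constructs smooth pieces by characteristics and joins them along singular surfaces, see \cite{Me} and, for an impulse game, \cite{BET}. This method presupposes that the value is smooth on a dense open set. For smooth, strictly convex Hamiltonians and smooth data this is a theorem \cite{CMS}, and much more is known \cite{BDR,CC}. In one space dimension, generic data then produce only finitely many shock curves \cite{Sc}. Without convexity, characteristics need not describe the viscosity solution \cite{R}; see \cite{TY} for other pathologies of viscosity solutions.

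For finite horizon minimax impulse control, El Farouq, Barles and Bernhard \cite{EBB} characterized the value by an Isaacs quasi-variational inequality. El Asri considered state dependent costs \cite{E1}, and then costs which are only assumed positive \cite{E2}. These works stop at the continuity of the value. One may still hope that it is piecewise smooth for almost every game. An isolated counterexample would not refute this, since a small change of the data might destroy it.

Our aim is to refute it by an open set of counterexamples. The equation is
\begin{equation}\label{QVI}
\max\Big\{-\frac{\partial v}{\partial t}-\min_{\sigma\in\Sigma}\max_{\tau\in\K}\big[Dv\cdot f(t,x,\sigma,\tau)+\psi(t,x,\sigma,\tau)\big],\ v-N[v]\Big\}=0,
\end{equation}
where $N$ is the intervention operator, $\Sigma$ is a finite set of modes chosen by the minimizer, and $\K$ is finite. In dimension $m\geq12$, with four modes, we construct smooth data with the following property. For these data, and for all smooth data $C^2$-close to them, the singular set of $v$ is dense in a fixed open set. The dynamics, the running and terminal costs, the jump and its cost may all be perturbed independently. We know of no earlier open set of finite horizon games with this property. We do not treat smaller dimensions, a single mode, or games without impulses.

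The mechanism is as follows. The threat of an impulse confines the maximizer to a union of four orthants. The minimizer uses the modes to drive him from each orthant to the next, infinitely many times in a finite time. At each passage three coordinates must vanish, so the play converges to the common vertex, wherever the perturbation has moved it. Each passage also folds one coordinate by a tent map. The fold produces a corner of $v$, and the preimages of the fold are dense.

The closest earlier phenomenon is chattering in optimal control. Kupka \cite{K} and Zelikin and Borisov \cite{ZB} showed that it survives perturbation, and it can be chaotic \cite{ZLH}. Those results describe extremal trajectories, and do not give dense corners of a value function. Realizing a piecewise linear map by piecewise constant velocities is an idea from \cite{AMP}. We also use the graph transform \cite{HPS} and the stable bridges of Krasovskii and Subbotin \cite{KS}.

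The plan is the following. Section 2 contains the problem, the main theorem and the standard facts that we use. In Section 3 we define the reference data and compute the obstacle $N[v]$ for all nearby data. In Section 4 we construct an invariant hypersurface. Section 5 identifies a part of it with the graph of $v$. In Section 6 we prove that its corners are dense. $\Box$

\section{Formulation of the problem and preliminary results}

\subsection{Setting of the problem}
Let $\Sigma$ and $\K$ be finite sets. Between impulses the state $x\in\R^m$ obeys
$$\dot x(t)=f(t,x(t),\sigma(t),\tau(t)),\qquad x(t_0)=x_0 .$$
An impulse made at $(t,x)$ sends the state to $x+g(t,x)$ and costs $C(t,x)$. If impulses are made at the points $(t_k,x_k)$, the pay-off is
$$J=\int_{t_0}^T\psi(t,x(t),\sigma(t),\tau(t))\,dt+\sum_kC(t_k,x_k)+G(x(T^+)).$$
The maximizer chooses a measurable function $\tau(\cdot)$ with values in $\K$. A strategy $\varphi$ of the minimizer consists of a finite partition of $[t_0,T]$ and a rule for each node. Given the past of the play, the rule says how many impulses to make and which mode $\sigma\in\Sigma$ to keep until the next node. We set
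$$v(t_0,x_0)=\inf_\varphi\sup_{\tau(\cdot)}J,\qquad N[v](t,x)=v(t,x+g(t,x))+C(t,x),$$
and we denote by $H(t,x,Dv)$ the min-max in (\ref{QVI}).

\begin{rem}\rm
The mode can be made part of the state, and reset by impulses whose possible costs are positive with infimum zero. A strategy makes finitely many resets, so the value is still $v$. In this way the problem becomes one in which the minimizer has only impulses with positive costs, as in \cite{E2}.
\end{rem}

\subsection{Assumptions and main result}
The \emph{data} $(f,\psi,g,C,G)$ are smooth and bounded, together with all their derivatives, and $\inf C>0$. The distance between two sets of data is the $C^2$ norm of their difference on $[0,T]\times\R^m$, maximized over $(\sigma,\tau)$. We write ${\rm Sing}\,v(t,\cdot)$ for the set where $v(t,\cdot)$ is not differentiable, and $\mathcal H^{m-1}$ for Hausdorff measure.

\begin{theo}\label{main}
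Let $T>0$, $m\geq12$, $|\Sigma|=4$ and $|\K|=2m+8$. There exist an open interval $\mathcal T\subset(0,T)$, an open ball $\mathcal O\subset\R^m$ and a nonempty open set $\mathcal U$ of data such that, for all data in $\mathcal U$, all $t\in\mathcal T$ and every nonempty open set $V\subset\mathcal O$,
$$\mathcal H^{m-1}\big(V\cap{\rm Sing}\,v(t,\cdot)\big)=\infty .$$
In particular, $v$ is of class $C^1$ on no open subset of $\mathcal T\times\mathcal O$.
\end{theo}

\begin{cor}
For $m$, $\Sigma$, $\K$ as in Theorem \ref{main}, the data whose value function is $C^1$ on a dense open set are not dense in the $C^k$ topology, for any $2\leq k\leq\infty$. There are real analytic data for which the conclusion of Theorem \ref{main} holds.
\end{cor}
\pf The set $\mathcal U$ is open in all these topologies. Extend one of its elements to $t\in\R$ and convolve it with a narrow Gaussian. The result is analytic and lies in $\mathcal U$. $\Box$

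\subsection{Preliminary results}
We add to the state a variable $c$ with $\dot c=-\psi$, and write $z=(t,x,c)$. A \emph{trajectory of mode $\sigma$} is a solution of
$$\dot z\in\mathcal Z_\sigma(z):={\rm co}\{(1,f,-\psi)(t,x,\sigma,\tau):\ \tau\in\K\}.$$
Such trajectories are uniform limits of trajectories with piecewise constant $\tau$.

Since $\inf C>0$, only a bounded number of impulses can be useful. Hence $v$ is obtained from finitely many successive stopping games, and the following classical facts apply; see \cite{BC,CIL,EBB,KS,SD}.

\begin{pro}\label{std}
(i) The function $v$ is continuous and $|v|\leq\|G\|_\infty+T\|\psi\|_\infty$. It is a viscosity solution of (\ref{QVI}), and $v(T,\cdot)=\min\{G,N[v](T,\cdot)\}$.

(ii) If $w$ is a bounded upper semicontinuous viscosity subsolution of $-w_t-H=0$, with $w\leq N[v]$ and $w(T,\cdot)\leq v(T,\cdot)$, then $w\leq v$.

(iii) For each $\sigma$ and each point of the set $\{c\leq v(t,x)\}$, some trajectory of mode $\sigma$ starts at this point and stays in the set until time $T$.
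\end{pro}
Part (iii) is the weak invariance theorem \cite[Chapter 4]{CLSW}. It applies because $v$ is a subsolution for the Hamiltonian of each fixed mode. We also use comparison and finite speed of propagation for $-w_t-H=0$.

\section{The reference problem}

\subsection{The data}
After rescaling time, $T=8$. We take $\Sigma=\mathbb Z/4\mathbb Z$, and read the index $n$ modulo 4 except when it counts the steps of an orbit.

The construction has four small parameters $\mu,\theta,h,\delta$. They are chosen in this order, each small enough given the previous ones, and the size of the perturbation is chosen last. In particular $h/\theta$ is small. The constants $L$, and those in $O(\cdot)$, depend only on $m$. The letter $\eps$ stands for any quantity which, for fixed $\mu,\theta,h$, becomes arbitrarily small when $\delta$ and then the perturbation are small. We fix
$$\rho=3/4,\qquad k=9/8 .$$

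A vector $y\in\R^{12}$ consists of four blocks $y^n=(\alpha_n,\beta_n,\gamma_n)$. Let $[b]_n$ be the vector with block $n$ equal to $b$ and the other blocks zero, and let $\one=(1,\dots,1)$. Let $I_n$ be the set of the indices of $\alpha_n,\beta_{n-1},\gamma_{n-1}$. Each index $i$ lies in exactly one group $I_{n(i)}$. It has a type $j(i)=1,2,3$ according as it is the index of an $\alpha$, a $\beta$ or a $\gamma$. Put
$$P_n=\{\alpha_n\geq0,\ \beta_{n-1}\geq0,\ \gamma_{n-1}\geq0\},\qquad P=\bigcup_nP_n .$$
On $P_n\cap P_{n+1}$ all three entries of $y^n$ are nonnegative. Define
$$b_1=(-2,1,h),\qquad b_2=(-1,3,-1),\qquad b_3=(1,-2,1),$$
$$Y_n=[b_1]_{n-1}+[b_2]_{n-2}+[b_3]_{n-3},\qquad X_n=\rho Y_n-Y_{n-1}.$$
The plays of interest will follow the spiral with vertices $\rho^nY_n$. We shall need the following blocks:
\begin{equation}\label{table}
\begin{array}{c|cccc}
\text{block}&n-1&n&n+1&n+2\\\hline
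Y_{n-1}&0&b_3&b_2&b_1\\
X_n&\rho b_1&-b_3&\rho b_3-b_2&\rho b_2-b_1\\
X_{n-1}&-b_3&\rho b_3-b_2&\rho b_2-b_1&\rho b_1\\
Y_{n+1}&b_2&b_1&0&b_3
\end{array}
\end{equation}
Let $(s,r,\ell)$ be the coordinates on $\R^3$ in the basis $(b_3,b_2,b_1+b_2)$. Up to $O(h)$ in the coefficients, $r=\alpha+\beta+\gamma$ and $\ell=(\gamma-\alpha)/2$. The convex function $\phi=r+|\ell|/2$ therefore satisfies
\begin{equation}\label{phi}
\phi(-b)\leq-\tfrac12|b|\ \text{ if } b\geq0,\qquad
\phi\leq-\tfrac12\ \text{ at block $n$ of } X_{n-1},\ Y_{n+1}\text{ and }-\one .
\end{equation}
Next set
\begin{equation}\label{Delta}
\begin{split}
\Delta_n(s,r,\ell)={}&sX_n-\big[rb_2+\ell(b_1+b_2)\big]_n\\
&+\big[\theta^{-1}(r-\tfrac12|\ell|)\,b_2+(h^2s-k|\ell|)(b_1+b_2)\big]_{n+1}.
\end{split}
\end{equation}
Block $n$ of this vector has coordinates $-(s,r,\ell)$. Let $X_{n,1},\dots,X_{n,4}$ be the values of $\Delta_n$ at $(1,h,0)$, $(1,-h,0)$, $(1,0,h)$, $(1,0,-h)$. Then $X_{n,j}=X_n+O(h/\theta)$.

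The reference data are prescribed on two distant regions.

\smallskip\noindent\emph{First region.} Replace $(t,x,c)$ by the linear coordinates
$$q=(t,c,x_{13},\dots,x_m),\qquad y=(x_1,\dots,x_{12})-c\one .$$
Every velocity with $t$-component 1 corresponds to exactly one pair $(f,\psi)$. For $X\in\R^{12}$, let $\hat X$ be the velocity with $\dot t=1$, $\dot y=X$ and all other components zero. Let $\Xi$ be the vector which decreases $c$ at unit rate and fixes $(t,x)$; its $y$-component is $\one$. Fix a simplex in $\{\dot t=0\}\simeq\R^{m+1}$ of diameter $\mu$, with $0$ in its interior. In mode $\sigma=n$, the $2m+8$ elements of $\K$ have the following velocities:
\begin{itemize}
\item four \emph{regular controls}: $\hat X_{n,j}+\delta jt\,\Xi$, for $j=1,\dots,4$;
\item $2m+4$ \emph{side controls}: $\hat X_{n-1}+\nu$ and $\hat Y_{n+1}+\nu$, where $\nu$ is a vertex of the simplex.
\end{itemize}

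\noindent\emph{Second region.} Label four elements of $\K$ by the four groups. For these $\tau$ and for $\sigma=1,2,3$, put
$$\psi=0,\qquad f_i=1_{\{j(i)\neq\sigma\}}-2\cdot1_{\{n(i)\neq\tau\}}\ \ (i\leq12),\qquad f_i=0\ \ (i>12).$$
The mode $0$ copies the mode $1$, with $\psi$ increased by 1. The remaining $\tau$ copy $\tau=0$, with $\psi$ decreased by 1.

Let $Z_i$ be independent random variables with the same smooth even density supported in $[-1,1]$. Define
$$\underline m_\eta(a)=\mathbb E\min_i(a_i+\eta Z_i),\qquad \overline m_\eta(a)=\mathbb E\max_i(a_i+\eta Z_i),$$
and $G^0(x)=\overline m_{1/4}\big((\underline m_{1/4}(x_i,\,i\in I_n))_n\big)$.

\smallskip\noindent\emph{Assembly.} Let $c_0$, depending only on $m$, be an upper bound for $|f|+|\psi|+1$ in both regions. Put $R_0=100$, $R=R_0+c_0T$, and choose $x^\infty$ with $|x^\infty|=7R$. Let $\chi(t)\geq0$ be smooth, equal to $0$ for $t\leq T-2$ and to $1$ for $t\geq T-1$. We take $g\equiv x^\infty$.
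\begin{itemize}
\item For $|x|\leq3R$ we use the first dynamics, with $G=R+1$ and $C=1+\chi(t)$.
\item For $|x-x^\infty|\leq3R$ we use the second dynamics, with $G=G^0(x-x^\infty)-1$.
\end{itemize}
We extend $f,\psi,G$ to smooth functions that are constant for large $|x|$. We then extend $C$ likewise, so that $C\geq1$ everywhere and $C\geq2(\|G\|_\infty+T\|\psi\|_\infty)+2$ on the second ball.

From now on $v$ is the value for a small perturbation of these data.

\subsection{The obstacle}
\begin{lem}\label{obst}
There are smooth functions $A_1,\dots,A_{12}$ on $[0,T]\times\{|x|\leq R\}$ such that $\|A_i-x_i\|_{C^2}$ tends to zero with the perturbation, and
$$N[v]\geq\max_n\min_{i\in I_n}A_i,\qquad\text{with equality for } t\leq T-2 .$$
\end{lem}
\pf \textbf{Step 1. } On the second ball $v<N[v]$, by Proposition \ref{std}(i). So $-v_t-H=0$ and $v(T,\cdot)=G$ there. Translate $x^\infty$ to the origin. By finite speed of propagation, to compute $v$ for $|x|\leq R+1$ we may assume that the data are a small perturbation of the second game on all of $\R^m$.

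Let $V_i$ solve the linear transport equation
$$\partial_tV_i+DV_i\cdot f(t,x,j(i),n(i))+\psi(t,x,j(i),n(i))=0,\qquad V_i(T,x)=x_i+G(x)-G^0(x).$$
It is $C^2$-close to $x_i-1$. For a probability vector $\lambda\in\R^{12}$ put $\bar\lambda=\max_i\lambda_i$ and
$$\Theta(\lambda)=\min_\sigma\max_\tau\sum_i\lambda_i\big(\partial_tV_i+DV_i\cdot f+\psi\big).$$
Without perturbation, $\Theta$ equals
$$\Theta^0(\lambda)=\Big(1-\max_j\sum_{j(i)=j}\lambda_i\Big)-2\Big(1-\max_n\sum_{i\in I_n}\lambda_i\Big).$$
At the vertex $\lambda_i=1$, the pair $(j(i),n(i))$ is strictly optimal for both players. Near this vertex $\Theta-\Theta^0$ is thus linear with small coefficients, and it vanishes at the vertex. Away from the vertices it is uniformly small. Hence $|\Theta-\Theta^0|\leq(1-\bar\lambda)/2$, and
\begin{equation}\label{Theta}
\begin{array}{ll}
\Theta(\lambda)\geq\frac12(1-\bar\lambda)&\text{if $\lambda$ is carried by one group},\\[2pt]
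\Theta(\lambda)\leq-\frac12(1-\bar\lambda)&\text{if $\lambda$ charges at most one index in each group}.
\end{array}
\end{equation}

\step{2} For $\eta>0$ the gradient $\lambda$ of $\underline m_\eta$ is the law of the minimizing index $i^*$. For every $i$ we have $\partial_\eta\underline m_\eta=\mathbb E(Z_{i^*}-Z_i)$, so $|\partial_\eta\underline m_\eta|\leq2(1-\bar\lambda)$. The same bound holds for $\overline m_\eta$.

Let $\eta(t)=(t-T+1)^+/4$. By (\ref{Theta}), each function $\underline m_{\eta(t)}(V_i,\,i\in I_n)$ is a subsolution of $-w_t-H=0$. For every choice of indices $i_n\in I_n$, the function $\overline m_{\eta(t)}(V_{i_0},\dots,V_{i_3})$ is a supersolution. This is a direct computation for $t>T-1$. For $t<T-1$ these functions are a minimum and a maximum of smooth functions, and one applies (\ref{Theta}) to convex combinations of the active gradients.

Since $\min-\eta\leq\underline m_\eta\leq\min$ and $\overline m_\eta\geq\max$, the subsolutions lie below $G$ at time $T$ and the supersolutions lie above it. Comparison gives
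$$v=\max_n\min_{I_n}V_i\quad(t\leq T-1),\qquad v\geq\max_n\min_{I_n}V_i-\tfrac14\quad(t\leq T).$$
Undo the translation and take $A_i(t,x)=V_i(t,x+g(t,x))+C(t,x)-\chi(t)$. $\Box$

\subsection{Adapted coordinates}
From now on we keep the coordinates $q$, but define $y$ by
$$y_i=A_i(t,x)-c .$$
For $|x|\leq R$ and $t\in[0,T]$, Lemma \ref{obst} gives
\begin{equation}\label{safe}
y\in P\ \Longrightarrow\ c\leq N[v](t,x),\qquad\text{and conversely if } t\leq T-2 .
\end{equation}
We extend the functions $A_i-x_i$, the perturbation of $(f,\psi)$ and the terms $\delta jt\,\Xi$ from this region to $\R\times\R^m$, with small $C^2$ norms and with support in $-1\leq t\leq T+1$. Then $z=(q,y)$ is a global chart. In this chart the velocity of each control is $\eps$-close in $C^1$ to its constant value for $\delta=0$, and equals it outside this strip. The vector $\Xi$ is unchanged. The regular vector fields $\mathsf Z_1,\dots,\mathsf Z_4$ of any mode satisfy
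\begin{equation}\label{bracket}
[\mathsf Z_i,\mathsf Z_j]=\delta\big((j-i)\,\Xi+O(\eps)\big)\qquad(0\leq t\leq T).
\end{equation}

\section{An invariant hypersurface}

\subsection{The passage map}
For $a\in\R^4$, let $F_n(z,a)$ be the point reached from $z$ by following the regular fields $1,2,3,4$ of mode $n$, in this order, for the times $a_1,\dots,a_4$. Negative times are allowed. Each flow line spends time $T+2$ in the strip, so
\begin{equation}\label{F}
F_n(z,a)=z+\sum_ja_j\hat X_{n,j}+\mathcal R_n(z,a),\qquad \mathcal R_n(z,0)=0,\qquad {\rm Lip}\,\mathcal R_n\leq\eps .
\end{equation}
Put $B(a)=\big(\sum_ja_j,\ h(a_1-a_2),\ h(a_3-a_4)\big)$ and $\underline a=\min(a_3,a_4)$. The vector $a$ is determined by $B(a)$ and $\underline a$. If $a_3,a_4\geq0$, then by (\ref{Delta})
\begin{equation}\label{sum}
\sum_ja_jX_{n,j}=\Delta_n(B(a))-h\underline a\,\big[\theta^{-1}b_2+2k(b_1+b_2)\big]_{n+1}.
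\end{equation}
Let $a(B)$ be the solution of $B(a)=B$, $\underline a=0$. Its Lipschitz constant is $O(1/h)$. We identify a block with its coordinates $(s,r,\ell)$.

The condition that block $n$ of $F_n(z,a(B))$ vanish reads $B=y^n+\mathcal R_n^n(z,a(B))$, where $\mathcal R^n_n$ is block $n$ of $\mathcal R_n$. By the contraction principle it has a unique solution $\tilde B(z)=(\tilde s,\tilde r,\tilde\ell)$. We define the \emph{passage map}
$$\pi_n(z)=F_n\big(z,a(\tilde B(z))\big).$$
By the implicit function theorem, $\pi_n$ is $C^1$ near every point where $\tilde\ell\neq0$.

At stage $n$ we use the linear coordinates $(q,s,r,\ell,e)$ given by
$$y=sY_{n-1}+[rb_2+\ell(b_1+b_2)]_n+e,$$
where $e$ has block $n$ zero. Its blocks $n+1$, $n+2$, $n+3$ are called $e_1,e_2,e_3$. We write $\zeta_n(z)=(q,s,\ell,e)$ for all the coordinates except $r$.

Write $\approx$ for equality up to an $\eps$-Lipschitz function of $z$ which vanishes when $y=0$. Then $\tilde B\approx(s,r,\ell)$. By (\ref{Delta}) and (\ref{F}), the coordinates of $\pi_n(z)$ at stage $n+1$ are
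\begin{equation}\label{map}
\begin{array}{l}
q'\approx q+(s,0,\dots,0),\qquad s'\approx\rho s+s(e_1),\qquad e'\approx Se,\\[3pt]
\ell'\approx h^2s-k|\tilde\ell|+\ell(e_1),\qquad r'\approx\theta^{-1}\big(r-\tfrac12|\tilde\ell|\big)+r(e_1),
\end{array}
\end{equation}
where $Se=(e_2-s(e_1)b_2,\ e_3-s(e_1)b_1,\ 0)$. Since $s(b_1)=s(b_2)=0$, we have $S^6=0$. The norm $\|e\|=\sum_{i=0}^54^i|S^ie|$ satisfies $\|Se\|\leq\|e\|/4$. For a large constant $L_0$, the linear map given by the first line of (\ref{map}) does not increase the norm
$$\|(q,s,e)\|=|q|+8|s|+L_0\|e\| .$$
We use $|\zeta|=\|(q,s,e)\|+|\ell|$. The factor $\theta^{-1}$ occurs only in $r'$, so the map $z\mapsto\zeta'=\zeta_{n+1}(\pi_nz)$ is $L$-Lipschitz.

\subsection{The invariant graph}
\begin{lem}\label{graph}
There are $1$-Lipschitz functions $\Gamma_n(\zeta)$, vanishing when $(s,\ell,e)=0$, such that $U_n(z)=r-\Gamma_n(\zeta_n(z))$ satisfies
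\begin{equation}\label{expand}
U_{n+1}(\pi_nz)=\theta^{-1}(1+O(\eps))\,U_n(z).
\end{equation}
On the hypersurface $\{U_n=0\}$,
\begin{equation}\label{fix}
r\approx\tfrac12|\tilde\ell|+\theta\big(\Gamma_{n+1}(\zeta')-r(e_1)\big).
\end{equation}
On bounded sets, $\Gamma_n$ differs by $O(\eps)$ from its value for $\delta=0$ and no perturbation.
\end{lem}
\pf By (\ref{map}), the equation $r'=\Gamma_{n+1}(\zeta')$ is exactly (\ref{fix}), with the error term coming from (\ref{map}). Consider the four-tuples $\Gamma$ of 1-Lipschitz functions that vanish when $(s,\ell,e)=0$. They form a complete space for the distance $\sup|\Gamma_n-\hat\Gamma_n|/|(s,\ell,e)|$.

Map $\Gamma$ to the right side of (\ref{fix}), error included, evaluated at $r=\Gamma_n(\zeta)$. The image vanishes when $(s,\ell,e)=0$, and its Lipschitz constant is at most $\frac12+O(\theta)\leq1$. Since $|(s',\ell',e')|\leq L|(s,\ell,e)|$ on these graphs, the map is a contraction with ratio $O(\theta)$. Let $\Gamma$ be its fixed point. The map depends on the data only through the error terms, which gives the last assertion.

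For fixed $\zeta$, the function $r\mapsto\theta U_{n+1}(\pi_nz)$ has slope $1+O(\eps)$ and vanishes at $r=\Gamma_n(\zeta)$. This proves (\ref{expand}). $\Box$

\medskip
Define
$$\mathcal C_n=\big\{U_n=0,\ \ |\ell|\leq2h^2s,\ \ \|e\|\leq h^3s,\ \ \beta_{n-1}\geq0,\ \ \gamma_{n-1}\geq0\big\}.$$
The last two conditions involve only $e_3$. Every point with $y=0$ lies in all the $\mathcal C_n$.

\begin{lem}\label{cone}
Let $z\in\mathcal C_n$. Then $\pi_nz\in\mathcal C_{n+1}$, $s'=(\rho+O(h^3))s$ and $|r|\leq2h^2s$. The durations $a(\tilde B(z))$ are nonnegative. They define a trajectory of mode $n$ from $z$ to $\pi_nz$, of duration $\tilde s$, which stays in $P_n$.
\end{lem}
\pf We have $|y|\leq Ls$, so the errors in (\ref{map}) are at most $\eps s$. This gives the formula for $s'$, and $\|e'\|\leq h^3s/4+\eps s\leq h^3s'$. Also
$$-\tfrac54h^2s-O(h^3s)\leq\ell'\leq h^2s+O(h^3s),$$
so $|\ell'|\leq2h^2s'$. Block $n$ of $\pi_nz$ is zero. With (\ref{expand}), we get $\pi_nz\in\mathcal C_{n+1}$.

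Let $r^*<\infty$ be the supremum of $|r|/s$ over the points of all the $\mathcal C_n$ with $s>0$. By (\ref{fix}), $r^*\leq h^2+\theta r^*+O(h^3)$, so $r^*\leq2h^2$. Hence $|\tilde r|+|\tilde\ell|\leq h\tilde s$, which says that the durations are nonnegative.

By (\ref{table}), every regular control increases $\beta_{n-1}$ and $\gamma_{n-1}$, and decreases $\alpha_n$. The first two are nonnegative at the start, and $\alpha_n=0$ at the end. So the trajectory stays in $P_n$. $\Box$

\medskip
We call this trajectory the \emph{arc} of $z$.

When $c$ increases with $(t,x)$ fixed, $r$ decreases at the rate $3+O(h)$ and $\ell$ varies at a rate $O(h)$. By (\ref{fix}), $\Gamma_0$ then varies at a rate $O(\theta)$. So $U_0$ decreases at a rate between 2 and 4, and $\{U_0=0\}$ is the graph of a Lipschitz function $c^*(t,x)$.

For $\delta=0$ and no perturbation, choose a point of $\mathcal C_0$ with $q=(\frac12,0,\dots,0)$ and $s=\frac13$, at which all four inequalities defining $\mathcal C_0$ are strict. By Lemma \ref{graph}, its projection has a neighbourhood $\mathcal T\times\mathcal O$, independent of $\delta$ and of the perturbation, on which
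\begin{equation}\label{start}
\begin{array}{l}
(t,x,c^*(t,x))\in\mathcal C_0\ \text{ with strict inequalities},\\[2pt]
0<t<1,\qquad 0<s<\tfrac12,\qquad |x|+|c^*|<R_0-1 .
\end{array}
\end{equation}

\section{Viscosity characterization of the value function}

\begin{theo}\label{ident}
For the reference data and all their sufficiently small perturbations, $v=c^*$ on $\mathcal T\times\mathcal O$.
\end{theo}
We prove the two inequalities separately.

\subsection{The lower bound}
Let $\mathcal B$ be the union of the arcs of all the points of the sets $\mathcal C_n$. On the arc of a point with coordinate $s$, the vector $y$ stays within $O(hs/\theta)$ of the segment $[sY_{n-1},\rho sY_n]$. Thus $|y|$ is comparable to $s$, and $\mathcal B$ is closed. By Lemma \ref{cone}, $y\in P$ on $\mathcal B$.

\begin{pro}\label{bridge}
For every $z\in\mathcal B$ and every mode $\sigma$, there are $z_i\in\mathcal B$ and $\lambda_i\downarrow0$ such that $(z_i-z)/\lambda_i$ converges to an element of $\mathcal Z_\sigma(z)$.
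\end{pro}
\pf Let $z$ be the point reached after time $u$ on the arc of $\bar z\in\mathcal C_n$. If $y(z)\neq0$, we may assume $u<\tilde s(\bar z)$, replacing $\bar z$ by $\pi_n\bar z$ if necessary. If $y(z)=0$, we take $\bar z=z$ and $n=\sigma+1$.

Because of the side controls, $\mathcal Z_\sigma(z)$ contains all the velocities with $\dot t=1$ that lie within a fixed distance of $\hat X_{\sigma-1}$ or of $\hat Y_{\sigma+1}$. This distance depends only on $m$ and $\mu$.

\step{1} If $\sigma=n$, follow the arc. If $\sigma=n+1$, follow it as well: its velocity is $\hat X_{\sigma-1}+O(h/\theta)$.

\step{2} Let $\sigma=n-2$ or $n-1$. Put $\kappa=1$ in the first case and $\kappa=\rho-1$ in the second. For $\lambda>0$, let $\bar z_\lambda\in\mathcal C_n$ be obtained from $\bar z$ by increasing $s$ by $\lambda$ and $t$ by $\kappa\lambda$, keeping the rest of $\zeta$ fixed, and adjusting $r$.

Under this change $\zeta'$ moves by $O(\lambda)$, and $\ell'$ moves by only $O(h^2\lambda)$. By (\ref{fix}) at stage $n+1$, $r'=\Gamma_{n+1}(\zeta')$ moves by $O(\theta\lambda)$. By (\ref{fix}) at stage $n$, $r$ moves by $O(\theta^2\lambda)$. So the four durations change by $O(\lambda+\theta^2\lambda/h)$, and their sum increases by $(1+O(\eps))\lambda$.

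Let $z_\lambda$ be the point reached after time $u_\lambda$ on the arc of $\bar z_\lambda$, where
$$u_\lambda=u\ \text{ if }\sigma=n-2,\qquad u_\lambda=u+\tilde s(\bar z_\lambda)-\tilde s(\bar z)\ \text{ if }\sigma=n-1 .$$
In both cases $0\leq u_\lambda\leq\tilde s(\bar z_\lambda)$. From (\ref{F}) and $X_{n,j}-X_n=O(h/\theta)$ we obtain
$$z_\lambda-z=(\bar z_\lambda-\bar z)+(u_\lambda-u)\hat X_n+O(\theta+h/\theta)\lambda .$$
Up to $O(\theta+h/\theta)\lambda$, this is $\lambda\hat Y_{n-1}$ in the first case and $\lambda\rho\hat Y_n$ in the second. In both cases the vector $Y$ which appears is $Y_{\sigma+1}$. Divide by the $t$-component and take a limit along a subsequence. The limit lies in $\mathcal Z_\sigma(z)$. $\Box$

\medskip
The compact set
$$\mathcal W=\mathcal B\cap\{0\leq t\leq T,\ |x|+|c|\leq R_0+c_0t\}$$
has the property of Proposition \ref{bridge} at its points with $t<T$, because $c_0$ exceeds all the speeds. For a large constant $M$, put
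$$w(t,x)=\max\big(\{c:(t,x,c)\in\mathcal W\}\cup\{-M(1+T-t)\}\big).$$
This function is bounded and upper semicontinuous. By (\ref{safe}), $w\leq N[v]$. Also $w(T,\cdot)\leq G$, so $w(T,\cdot)\leq v(T,\cdot)$.

Suppose that a smooth function $\Psi$ touches $w$ from above at $(t,x)$, with $t<T$ and $(t,x,w(t,x))\in\mathcal W$. Then $\Psi(t_i,x_i)\geq c_i$ along the sequences of Proposition \ref{bridge}. Hence $\max_\tau[\Psi_t+D\Psi\cdot f+\psi]\geq0$ for every $\sigma$. The function $-M(1+T-t)$ is a classical subsolution. So $w$ is a viscosity subsolution of $-w_t-H=0$, and Proposition \ref{std}(ii) gives $w\leq v$. By (\ref{start}),
$$v\geq c^*\quad\text{on }\mathcal T\times\mathcal O .$$

\subsection{The upper bound}
The first lemma says that any departure from the arc is paid for in $U_{n+1}$, with a large factor.

\begin{lem}\label{loss}
Let a trajectory of mode $n$ lead from $z$ to $z'$ within $0\leq t\leq T$, and assume that all entries of $y^n(z')$ are nonnegative. Then there is $D\geq0$ such that
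$$|\zeta_{n+1}(z')-\zeta_{n+1}(\pi_nz)|\leq LD,\qquad U_{n+1}(z')\leq U_{n+1}(\pi_nz)-\frac D{L\theta}.$$
\end{lem}
\pf \textbf{Step 1. } We claim that
\begin{equation}\label{order}
z'=F_n(z,a)+\omega\nu,\qquad a_j\geq0,\quad\omega\geq0,
\end{equation}
for some $\nu$ within distance $2\mu$ of the triangle with vertices $\hat X_{n-1}$, $\hat Y_{n+1}$, $-\Xi$. By compactness it suffices to treat piecewise constant controls. All the flows involved have differential ${\rm Id}+O(\eps)$.

First delete the pieces that use side controls, one at a time. Deleting a piece of length $u$ subtracts from the endpoint $u$ times a vector within $2\mu$ of $\hat X_{n-1}$ or $\hat Y_{n+1}$.

Then sort the remaining pieces by adjacent exchanges. Suppose that a piece of $\mathsf Z_j$ of length $u'$ precedes a piece of $\mathsf Z_i$ of length $u$, with $i<j$. The difference of the endpoints for the two orders is the integral, over $[0,u]\times[0,u']$, of the bracket $[\mathsf Z_i,\mathsf Z_j]$ transported by the flows; see for instance \cite{RS}. By (\ref{bracket}), the exchange adds $\delta(j-i)uu'(\Xi+O(\eps))$ to the endpoint. Summing these contributions gives (\ref{order}).

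\step{2} Let $\bar y=y^n(z')$, $\tilde a=a(\tilde B(z))$ and $D=|\bar y|+\omega+h\underline a$. By (\ref{F}),
\begin{equation}\label{diff}
z'-\pi_nz=\sum_j(a_j-\tilde a_j)\hat X_{n,j}+\omega\nu+O(\eps|a-\tilde a|).
\end{equation}
Block $n$ of this identity reads
$$B(a)-\tilde B=-\bar y+\omega\nu^n+O(\eps|a-\tilde a|).$$
Moreover $|a-\tilde a|\leq L(|B(a)-\tilde B|+h\underline a)/h$. Hence $|B(a)-\tilde B|\leq LD$, and the error terms are at most $\eps D$. Inserting (\ref{sum}) in (\ref{diff}) gives the estimate for $\zeta_{n+1}$.

The function $r-|\ell|/2$ increases between $\tilde B$ and $B(a)$ by at most $\phi(B(a)-\tilde B)$. So the $r$-coordinate of $z'-\pi_nz$ at stage $n+1$ is at most
$$\theta^{-1}\big(\phi(B(a)-\tilde B)-h\underline a\big)+LD .$$
By (\ref{phi}), and since $\mu$ is small,
$$\phi(B(a)-\tilde B)\leq-\tfrac12|\bar y|-\tfrac14\omega+\eps D .$$
As $\Gamma_{n+1}$ is 1-Lipschitz and $\theta$ is small, the second estimate follows. $\Box$

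\medskip
The second lemma says that a maximizer who stays in $P$ must pass from $P_n$ to $P_{n+1}$. Its constants do not depend on $\theta$.

\begin{lem}\label{gate}
There is $\kappa_0>0$, depending only on $m$, with the following property. Let $z^*\in\mathcal C_n$ have coordinate $s>0$, let $y(z)\in P_n$, and assume
$$\kappa:=|z-z^*|/s+h/\theta\leq\kappa_0 .$$
Every trajectory of mode $n$ which starts at $z$ and stays in $P$ for a time $2s$ passes, during this time, through a point $z'$ with
$$y(z')\in P_n\cap P_{n+1},\qquad |z'-\pi_nz^*|\leq L\kappa s .$$
\end{lem}
\pf Let $us$ be the elapsed time, with $u\leq2$. Let $ws$ be the part of it spent on side controls, counted with their weights in the convex combination. By Lemma \ref{cone}, $y(z)/s=Y_{n-1}+O(\kappa)$. From (\ref{table}) we get
$$y/s=Y_{n-1}+uX_n+O(\kappa+w),\qquad \alpha_{n-1}/s\leq L\kappa-u/2,\qquad \gamma_{n-1}/s\leq L\kappa-w/2 .$$
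If the trajectory is in $P_{n-1}$, then $\alpha_{n-1}\geq0$, so $w\leq u=O(\kappa)$. If it is in $P_n$, then $\gamma_{n-1}\geq0$ gives $w=O(\kappa)$, and $\alpha_n\geq0$ gives $u\leq1+O(\kappa)$.

Let $z'$ be the endpoint of the longest initial piece contained in the closed set $P_{n-1}\cup P_n$. At $z'$ we have $w=O(\kappa)$ and $u\leq1+O(\kappa)<2$. The trajectory stays in $P$, so $y(z')\in P_{n+1}\cup P_{n+2}$. But
$$\alpha_{n+2}/s=-2+(2-\rho)u+O(\kappa)<0,$$
so $y(z')\in P_{n+1}$. Then $\beta_n/s=-2+2u+O(\kappa)\geq0$, and hence $u=1+O(\kappa)$. This excludes $P_{n-1}$, so $y(z')\in P_n$. Finally, both $z'$ and $\pi_nz^*$ equal $z^*+s\hat X_n+O(\kappa s)$. $\Box$

\medskip\noindent{\it End of the proof of Theorem \ref{ident}}: Suppose that $v(t,x)>c^*(t,x)$ at a point of $\mathcal T\times\mathcal O$. Let $z_0^*=(t,x,c^*)$ and $z_{n+1}^*=\pi_nz_n^*$, and let $s_n$ be the $s$-coordinate of $z_n^*$. By Lemma \ref{cone} and (\ref{start}), $\frac12s_n\leq s_{n+1}\leq\frac45s_n$ and $t+2\sum_ns_n\leq T-2$.

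Take $z_0=(t,x,c)$ with $c^*<c\leq v(t,x)$ and $c-c^*$ very small. We construct points $z_n$ of $\{c\leq v\}$, with $t(z_n)\leq t+2\sum_{i<n}s_i$, such that $d_n=-U_n(z_n)>0$ and
\begin{equation}\label{induc}
y(z_n)\in P_n,\qquad |z_n-z_n^*|\leq L_1d_n,\qquad |z_n-z_n^*|\leq\tfrac12\kappa_0s_n .
\end{equation}
Here $L_1$ depends only on $m$. It is chosen so large that (\ref{induc}) holds for $n=0$, and that the second condition follows from $|\zeta_n(z_n)-\zeta_n(z_n^*)|\leq d_n$.

Given $z_n$, follow the trajectory of mode $n$ provided by Proposition \ref{std}(iii) for a time $2s_n$. The whole construction stays in $|x|\leq R$, $t\leq T-2$. Along the trajectory $c\leq v\leq N[v]$, so $y\in P$ by (\ref{safe}). Lemma \ref{gate} gives a point $z_{n+1}$ with $y(z_{n+1})\in P_n\cap P_{n+1}$. Lemma \ref{loss} applies to it, and with (\ref{expand}) and (\ref{induc}) it yields
\begin{equation}\label{grow}
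d_{n+1}\geq\frac{d_n+D}{L\theta},\qquad |\zeta_{n+1}(z_{n+1})-\zeta_{n+1}(z_{n+1}^*)|\leq L(d_n+D)\leq d_{n+1}.
\end{equation}
This proves the second condition of (\ref{induc}) at step $n+1$.

On the other hand, $U_{n+1}$ is $L$-Lipschitz and vanishes at $z^*_{n+1}$. So Lemma \ref{gate} gives
$$d_{n+1}\leq L|z_{n+1}-z_{n+1}^*|\leq L_2\big(d_n+(h/\theta)s_n\big),$$
with $L_2\geq1$ depending only on $m$. For $\theta$ small, (\ref{grow}) gives $d_{n+1}\geq2L_2d_n$. Comparing the two bounds, we find
\begin{equation}\label{small}
d_n\leq(h/\theta)s_n .
\end{equation}
Consequently $|z_{n+1}-z_{n+1}^*|=O(h/\theta)s_n\leq\frac12\kappa_0s_{n+1}$, and the induction continues.

Thus (\ref{small}) holds for all $n$, whereas $d_n\geq2^nd_0$. This contradiction shows that $v\leq c^*$. $\Box$

\section{Density of the singular set}

\noindent{\it Proof of Theorem \ref{main}}: Let $\mathcal U$ be a neighbourhood of the reference data in which all the preceding results hold. Fix data in $\mathcal U$, a time $t\in\mathcal T$ and a nonempty open set $V\subset\mathcal O$. By Theorem \ref{ident}, the graph of $v(t,\cdot)$ over $V$ is a piece of $\{U_0=0\}$. It is parametrized in a bi-Lipschitz way by an open set of values of $\zeta=(q,s,\ell,e)$, with $t$ fixed.

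Fix $(q,s,e)$, and let $\ell=\lambda$ run over an open interval $\Lambda$ in this parameter set. This defines a curve $z_0(\lambda)\in\mathcal C_0$. Put $z_{n+1}(\lambda)=\pi_nz_n(\lambda)$, and denote the coordinates of $z_n(\lambda)$ at stage $n$ by a subscript $n$.

\step{1} \emph{The curve meets a fold.} Write $\partial$ for the increment between any two parameters $\lambda,\lambda'\in\Lambda$. Suppose that
\begin{equation}\label{field}
\|\partial(q_n,s_n,e_n)\|\leq h|\partial\ell_n|,\qquad |\partial\ell_n|\geq(17/16)^n|\lambda-\lambda'| .
\end{equation}
This is true for $n=0$. Since the curve lies on a Lipschitz graph, (\ref{field}) implies $|\partial z_n|\leq L|\partial\ell_n|$ and $\partial\tilde\ell_n=(1+O(\eps))\partial\ell_n$. In particular $\tilde\ell_n$ is strictly monotone on $\Lambda$.

If $\tilde\ell_n$ has no zero in $\Lambda$, then (\ref{map}) gives
$$|\partial\ell_{n+1}|\geq(k-O(h))|\partial\ell_n|\geq\tfrac{17}{16}|\partial\ell_n|,\qquad
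\|\partial(q_{n+1},s_{n+1},e_{n+1})\|\leq(h+\eps)|\partial\ell_n| .$$
So (\ref{field}) holds for $n+1$. It cannot hold for all $n$, because $|\ell_n|\leq2h^2s_n$ is bounded. Hence there is a least $n$ for which $\tilde\ell_n$ vanishes at some $\lambda^*\in\Lambda$, and (\ref{field}) holds for this $n$.

\step{2} \emph{The fold is a corner of the curve.} By (\ref{fix}), $r_n$ is the sum of $|\tilde\ell_n|/2$ and an $O(\theta)$-Lipschitz function of $z_n$. Therefore
$$r_n(\lambda)-r_n(\lambda^*)\geq\big(\tfrac12-O(\theta)\big)|\ell_n(\lambda)-\ell_n(\lambda^*)|\geq\tfrac14|\lambda-\lambda^*| ,$$
and $z_n(\cdot)$ is not differentiable at $\lambda^*$. The maps $\pi_0,\dots,\pi_{n-1}$ are $C^1$ near the points $z_0(\lambda^*),\dots,z_{n-1}(\lambda^*)$, by the minimality of $n$. So $z_0(\cdot)$ is not differentiable at $\lambda^*$ either. All its coordinates except $r$ are affine in $\lambda$, so it is $r_0(\cdot)$ that fails to be differentiable.

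\step{3} \emph{The corner is a singularity of $v$.} With $(q,s,e)$ fixed, and thus $t$ and $c$ fixed, let $x(\ell,r)$ be the state given by the chart. Put $W(\ell,r)=v(t,x(\ell,r))-c$. Then $W(\lambda,r_0(\lambda))=0$.

The function $U_0$ is Lipschitz in $c$ and vanishes on the graph of $v$. Hence $|r-r_0(\ell)|\leq L|W(\ell,r)|$ near the curve. Suppose that $v(t,\cdot)$ were differentiable at the point corresponding to $\lambda^*$. Then $W$ would be differentiable there, with $W_r\neq0$. Since $r_0$ is Lipschitz, the identity $W(\lambda,r_0(\lambda))=0$ would make $r_0$ differentiable at $\lambda^*$, contrary to Step 2.

\step{4} The interval $\Lambda$ was arbitrary, so each of our curves contains infinitely many singular points. These curves lie in the fibres of the Lipschitz map
$$V\ni x\longmapsto\big(v(t,x),x_{13},\dots,x_m,s,e\big)\in\R^{m-1}.$$
Thus the restriction of this map to $V\cap{\rm Sing}\,v(t,\cdot)$ has infinite fibres over a nonempty open set. Eilenberg's inequality \cite[2.10.25]{F} bounds the integral of the number of points in the fibres by a constant times $\mathcal H^{m-1}(V\cap{\rm Sing}\,v(t,\cdot))$. This measure is therefore infinite. $\Box$

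\begin{thebibliography}{99}
\small

\bibitem{AMP} Asarin, E., Maler, O. and Pnueli, A. (1995): Reachability analysis of dynamical systems having piecewise-constant derivatives. {\it Theoret. Comput. Sci.} (138), pp. 35-65.

\bibitem{BC} Bardi, M. and Capuzzo-Dolcetta, I. (1997): Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations. {\it Birkh\"auser, Boston.}

\bibitem{Ba} Barles, G. (1985): Deterministic impulse control problems. {\it SIAM J. Control Optim.} (23), pp. 419-432.

\bibitem{BL} Bensoussan, A. and Lions, J.L. (1984): Impulse Control and Quasi-Variational Inequalities. {\it Gauthier-Villars, Paris.}

\bibitem{Be} Bernhard, P. (2005): A robust control approach to option pricing including transaction costs. {\it Annals of the ISDG} (7), pp. 391-416.

\bibitem{BET} Bernhard, P., El Farouq, N. and Thiery, S. (2006): An impulsive differential game arising in finance with interesting singularities. {\it Annals of the ISDG} (8), pp. 335-363.

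\bibitem{BDR} Bianchini, S., De Lellis, C. and Robyr, R. (2011): SBV regularity for Hamilton-Jacobi equations in $\R^n$. {\it Arch. Ration. Mech. Anal.} (200), pp. 1003-1021.

\bibitem{CC} Cannarsa, P. and Cheng, W. (2021): Singularities of solutions of Hamilton-Jacobi equations. arXiv:2101.02075.

\bibitem{CMS} Cannarsa, P., Mennucci, A. and Sinestrari, C. (1997): Regularity results for solutions of a class of Hamilton-Jacobi equations. {\it Arch. Ration. Mech. Anal.} (140), pp. 197-223.

\bibitem{CLSW} Clarke, F.H., Ledyaev, Yu.S., Stern, R.J. and Wolenski, P.R. (1998): Nonsmooth Analysis and Control Theory. {\it Springer, New York.}

\bibitem{CIL} Crandall, M., Ishii, H. and Lions, P.L. (1992): User's guide to viscosity solutions of second order partial differential equations. {\it Bull. Amer. Math. Soc.} (27), pp. 1-67.

\bibitem{E1} El Asri, B. (2013): Deterministic minimax impulse control in finite horizon: the viscosity solution approach. {\it ESAIM Control Optim. Calc. Var.} (19), pp. 63-77.

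\bibitem{E2} El Asri, B. (2013): Minimax impulse control problems in finite horizon. arXiv:1305.0914.

\bibitem{EBB} El Farouq, N., Barles, G. and Bernhard, P. (2010): Deterministic minimax impulse control. {\it Appl. Math. Optim.} (61), pp. 353-378.

\bibitem{F} Federer, H. (1969): Geometric Measure Theory. {\it Springer, New York.}

\bibitem{HPS} Hirsch, M.W., Pugh, C.C. and Shub, M. (1977): Invariant Manifolds. {\it Lecture Notes in Math.} (583), {\it Springer, Berlin.}

\bibitem{I} Isaacs, R. (1965): Differential Games. {\it Wiley, New York.}

\bibitem{KS} Krasovskii, N.N. and Subbotin, A.I. (1988): Game-Theoretical Control Problems. {\it Springer, New York.}

\bibitem{K} Kupka, I.A.K. (1990): The ubiquity of Fuller's phenomenon. In {\it Nonlinear Controllability and Optimal Control}, Dekker, New York, pp. 313-350.

\bibitem{Me} Melikyan, A. (1998): Generalized Characteristics of First Order PDEs. {\it Birkh\"auser, Boston.}

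\bibitem{RS} Rampazzo, F. and Sussmann, H.J. (2007): Commutators of flow maps of nonsmooth vector fields. {\it J. Differential Equations} (232), pp. 134-175.

\bibitem{R} Roos, V. (2018): Non-existence of global characteristics for viscosity solutions. arXiv:1807.01038.

\bibitem{Sc} Schaeffer, D.G. (1973): A regularity theorem for conservation laws. {\it Advances in Math.} (11), pp. 368-386.

\bibitem{SD} Shaiju, A.J. and Dharmatti, S. (2005): Differential games with continuous, switching and impulse controls. {\it Nonlinear Anal.} (63), pp. 23-41.

\bibitem{TY} Tran, H.V. and Yu, Y. (2026): Pathological viscosity solutions of Hamilton-Jacobi equations. arXiv:2610.05736.

\bibitem{Y} Yong, J.M. (1994): Zero-sum differential games involving impulse controls. {\it Appl. Math. Optim.} (29), pp. 243-261.

\bibitem{ZB} Zelikin, M.I. and Borisov, V.F. (1994): Theory of Chattering Control. {\it Birkh\"auser, Boston.}

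\bibitem{ZLH} Zelikin, M.I., Lokutsievskii, L.V. and Hildebrand, R. (2017): Typicality of chaotic fractal behavior of integral vortices in Hamiltonian systems with discontinuous right hand side. {\it J. Math. Sci.} (221), pp. 1-136.

\end{thebibliography}
\end{document}
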